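\documentclass{article}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Why Do Equivariant Functions Resemble Self-Attention?\\ A Proof by Averaging Two Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the representation theorem that Ma and Ying use to explain self-attention: an orthogonal equivariant sequence-to-sequence function has the form $f(X)=Xg(X^TX)$, and likewise when it takes a ``knowledge'' matrix as a second input. Earlier proofs show in turn that the output lies in the span of the input, that the coefficients can be chosen invariantly, and that invariants depend only on $X^TX$. We replace the three steps by one computation, which writes the equivariance relation in two orthonormal bases and takes the average. The only linear algebra needed is that an orthonormal family extends to an orthonormal basis. The proof gives $g$ explicitly, and assumes nothing about the rank of the input, the lengths of the sequences, or the regularity of $f$.
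\end{abstract}

\section{Introduction}
A self-attention layer \citep{vaswani} forms linear combinations of its input vectors, with weights computed from inner products. \citet{maying} trace this structure to a symmetry. Write a sequence of $n$ vectors in $\RR^d$ as a matrix $X\in\RR^{d\times n}$. If a sequence-to-sequence (seq2seq) function satisfies $f(QX)=Qf(X)$ for all orthogonal $Q$, their theorem gives
\begin{equation*}
f(X)=Xg(X^TX).
\end{equation*}
If $f$ also takes a knowledge matrix $Z\in\RR^{d\times k}$ that rotates along with $X$, it gives
\begin{equation*}
f(X,Z)=Xg_1(X^TX,Z^TX,Z^TZ)+Zg_2(X^TX,Z^TX,Z^TZ).
\end{equation*}

In this work, we prove both statements directly. The existing proofs first produce coefficients from $X$, and then have to show that the coefficients depend only on the Gram matrix $G=X^TX$. We build the coefficients from $G$ at the outset, so this question does not arise. An orthonormal basis of the column space of $X$ can be written as $XA$, with $A$ computed from $G$. Complete it to an orthonormal basis $[XA,V]$ of $\RR^d$. The coordinates of $X$ in this basis depend only on $G$, so by equivariance the same is true of the coordinates of $f(X)$. The basis $[XA,-V]$ serves equally well, and averaging the two expansions of $f(X)$ removes $V$. What remains is the theorem, with
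\begin{equation*}
g(G)=Bf(B^TG),\qquad B=[A,0]\in\RR^{n\times d}.
\end{equation*}

\section{Background and related work}
\subsection{Representations of equivariant functions}\label{ssec:earlier}
Orthogonal equivariant functions are called isotropic in continuum mechanics, where representations of this type are classical \citep{truesdell}. In machine learning, the form $Xg(X^TX)$ appears in \citet[Lemmas 1 and 3, Proposition 4]{villar} and in \citet{huang}. The statements we prove are Propositions 1 and 2 of \citet{maying}. Their Proposition 3, on permutations of the sequence, is a separate result that we do not discuss.

The proofs of the full statement that we know consist of three steps.
\begin{enumerate}
\item[(i)] A reflection that fixes $X$ shows that the columns of $f(X)$ lie in the column space of $X$.
\item[(ii)] Coefficients are selected so that they do not change when $X$ is replaced by $QX$. This needs care, since they are not unique when the columns of $X$ are dependent.
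\item[(iii)] Two inputs with the same Gram matrix differ by an orthogonal matrix, so invariant coefficients are functions of $X^TX$.
\end{enumerate}
\citet{maying} use a Householder reflection for (i), assert the selection in (ii), and quote the first fundamental theorem of invariant theory \citep{weyl} for (iii). Two recent papers carry out all three steps, taking the coefficients $X^+f(X)$, where $X^+$ is the Moore--Penrose pseudoinverse. For (iii), \citet[Appendix B.7]{singh} uses the singular value decomposition, while \citet[Proposition 1]{gai} extend an isometry between the two column spaces. The latter is the simplest complete proof we know, and we compare with it in Section~\ref{ssec:compare}.

\subsection{Frame averaging}
Averaging over a few input-dependent bases is the frame averaging of \citet{puny}, a method for making an arbitrary network equivariant. The work closest to ours is \citet{lin}. Starting from a Gram--Schmidt basis, they average over a coset of a stabilizer subgroup, which may be infinite, and obtain a closed form in which the undetermined basis vectors are replaced by zero. For the orthogonal group and in our notation, that closed form is $XBf(B^TG)$. Hence the expression should be credited to them. Also, the passage from $V$ to $-V$ is the reflection used for step (i) by \citet{villar}. Our contribution is the observation that a two-term average reaches this expression and is, by itself, a complete proof of the representation theorem. No result from these works is used below.

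\section{Orthogonal equivariance in the embedding space}
In this section, we prove the representation first for functions of one sequence and then for functions with knowledge. Fix $d$ and let $\cX=\bigcup_{n\geq1}\RR^{d\times n}$. By a Gram matrix we mean a matrix $X^TX$ with $X\in\cX$. A block of a matrix is allowed to have no columns.

\subsection{Equivariant functions of one sequence}

\begin{definition}\label{def:simple}
We say that $f:\cX\to\cX$ is orthogonal equivariant if $f(QX)=Qf(X)$ whenever $X\in\cX$ and $Q\in\RR^{d\times d}$ is orthogonal.
\end{definition}

\begin{proposition}\label{prop:simple}
For every orthogonal equivariant $f:\cX\to\cX$, there is a matrix-valued function $g$ on the set of Gram matrices such that
\begin{equation*}
f(X)=Xg(X^TX)\qquad\text{for all } X\in\cX.
\end{equation*}
\end{proposition}

\begin{proof}
For each Gram matrix $G\in\RR^{n\times n}$, fix a matrix $A$ with $A^TGA=I$ and with as many columns as possible. For any $X$ with $X^TX=G$, this equation says that $XA$ has orthonormal columns. So there are at most $d$ of them, and by maximality they span the column space of $X$. Pad $A$ with zero columns to $B=[A,0]\in\RR^{n\times d}$, and define
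\begin{equation}\label{eqn:g}
g(G)=Bf(B^TG).
\end{equation}

Given $X$ with $X^TX=G$, complete $XA$ to an orthogonal matrix $[XA,V]$. Both matrices $Q_\pm=[XA,\pm V]$ are orthogonal, and $V^TX=0$ gives
\begin{equation}\label{eqn:coords}
Q_\pm^TX=\begin{bmatrix}A^TG\\0\end{bmatrix}=B^TG.
\end{equation}
By equivariance,
\begin{equation}\label{eqn:two}
f(X)=Q_\pm f(Q_\pm^TX)=[XA,\pm V]\,f(B^TG).
\end{equation}
Averaging over the two signs, we get $f(X)=[XA,0]\,f(B^TG)=Xg(G)$.
\end{proof}

\begin{remark}
No case needs separate treatment. If $X=0$, then $A$ has no columns, $B=0$, and the average gives $f(X)=0$. If $X$ has rank $d$, then $V$ has no columns and the two bases coincide. The output length may vary with the input: by \eqref{eqn:two}, $f(X)$ has as many columns as $f(B^TG)$, so $g(G)$ has the right shape.
\end{remark}

\subsection{Equivariant functions with ``knowledge''}
The function \eqref{eqn:g} is defined for any $f$, and the computation above uses equivariance only at the input being represented. This suits the definition of \citet{maying}, which imposes the symmetry for one knowledge matrix at a time.

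\begin{definition}\label{def:know}
Given $Z\in\RR^{d\times k}$, we say that $f:\cX\times\RR^{d\times k}\to\cX$ is orthogonal equivariant with knowledge $Z$ if $f(QX,QZ)=Qf(X,Z)$ whenever $X\in\cX$ and $Q\in\RR^{d\times d}$ is orthogonal.
\end{definition}

\begin{proposition}\label{prop:know}
For every $f:\cX\times\RR^{d\times k}\to\cX$, there are matrix-valued functions $g_1$ and $g_2$, depending only on $f$, such that
\begin{equation}\label{eqn:know}
f(X,Z)=Xg_1(X^TX,Z^TX,Z^TZ)+Zg_2(X^TX,Z^TX,Z^TZ)
\end{equation}
for all $X\in\cX$ and all $Z$ for which $f$ is orthogonal equivariant with knowledge $Z$.
\end{proposition}

\begin{proof}
Regard $f$ as a function of one matrix whose last $k$ columns are the knowledge. For Gram matrices $G$ of size $n+k$ with $n\geq1$, define $g(G)$ by \eqref{eqn:g}. Let $g_1$ be its first $n$ rows and $g_2$ its last $k$ rows. These definitions do not involve a particular $Z$.

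Suppose $f$ is orthogonal equivariant with knowledge $Z$, and let $W=[X,Z]$. Then $f(W)=Qf(Q^TW)$ for every orthogonal $Q$, so \eqref{eqn:coords} and \eqref{eqn:two} hold with $W$ in place of $X$. Averaging gives $f(W)=Wg(W^TW)=Xg_1(W^TW)+Zg_2(W^TW)$. This is \eqref{eqn:know}, because the blocks of $W^TW$ are $X^TX$, $Z^TX$, $(Z^TX)^T$ and $Z^TZ$.
\end{proof}

\subsection{Comparison with the three-step proof}\label{ssec:compare}
The proof of \citet{gai} begins with the reflection argument for the span. It then introduces the pseudoinverse and uses two of its properties: $XX^+$ is the identity on the column space of $X$, and $(QX)^+=X^+Q^T$. Next it takes a second input $Y$ with the same Gram matrix, notes that $Xv\mapsto Yv$ is a well-defined isometry, and extends it to $\RR^d$. A further use of equivariance shows that $X^+f(X)=Y^+f(Y)$, and only then can $g$ be defined.

The proof of Proposition~\ref{prop:simple} needs no preliminary result on the span, no pseudoinverse, no second input and no check that the coefficients are invariant. Its one tool, the completion of an orthonormal family, is already needed in the three-step proof to extend the isometry. The facts behind steps (i) and (iii) now come out as by-products. The first is visible in $f(X)=Xg(G)$. The second follows from \eqref{eqn:coords}, since every input with Gram matrix $G$ is an orthogonal image of $B^TG$.

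\section{Practical considerations}
The proof is complete as it stands. We add three comments on the function $g$ that it produces.

\subsubsection*{Computing the coefficients}
The Gram--Schmidt process gives a definite choice of $A$. Start with no columns. For $j=1,\dots,n$, let $e_j$ be the $j$-th standard basis vector of $\RR^n$, put
\begin{equation*}
a=e_j-AA^TGe_j,
\end{equation*}
and append $a/\sqrt{a^TGa}$ to $A$ if $a^TGa>0$. When $X^TX=G$, the vector $Xa$ is the part of the $j$-th column of $X$ orthogonal to the current columns of $XA$, and $a^TGa$ is its squared length. Thus the final columns of $XA$ are an orthonormal basis of the column space of $X$, as required. In particular, the axiom of choice is not needed, and computing $g(G)$ takes one evaluation of $f$.

\subsubsection*{Approximate symmetry}
A learned function may be only nearly equivariant. Since the proof is an average, the error in the representation is no larger than the error in the symmetry. Below, $\|\cdot\|$ is the Frobenius norm. The proof is in Appendix~\ref{app:approx}.

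\begin{proposition}\label{prop:approx}
Let $f:\RR^{d\times n}\to\RR^{d\times m}$ be any function, and define $g$ by \eqref{eqn:g}. If an input $X$ satisfies $\|f(QX)-Qf(X)\|\leq\varepsilon$ for all orthogonal $Q$, then $\|f(X)-Xg(X^TX)\|\leq\varepsilon$.
\end{proposition}

\subsubsection*{Regularity}
Like the original theorem, our statements make no claim about the continuity of $g$, which can fail for every choice of $g$. For $d=n=1$, the continuous equivariant function $f(x)=\sqrt[3]{x}$ forces $g(t)=t^{-1/3}$ for $t>0$. \citet{villar} show in addition that $g$ can be taken polynomial when $f$ is polynomial. That refinement is not part of the theorem of Ma and Ying, and our argument does not give it.

\section{Summary}
We have proved that orthogonal equivariant seq2seq functions, with or without knowledge, take the attention-like form identified by Ma and Ying. The proof expands $f(X)$ in the two bases $[XA,\pm V]$ and averages the results. It treats all ranks and lengths at once, and gives the coefficients as $g(G)=Bf(B^TG)$.

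\begin{thebibliography}{10}

\bibitem[Gai et~al.(2026)]{gai}
Kuo Gai, Xiayang Li, and Shihua Zhang.
Lie generation and optimal-depth representation for unnormalized linear attention.
arXiv:2612.06913, 2026.

\bibitem[Huang et~al.(2022)]{huang}
Wenbing Huang, Jiaqi Han, Yu Rong, Tingyang Xu, Fuchun Sun, and Junzhou Huang.
Equivariant graph mechanics networks with constraints.
In \emph{ICLR}, 2022. arXiv:2203.06442.

\bibitem[Lin et~al.(2024)]{lin}
Yuchao Lin, Jacob Helwig, Shurui Gui, and Shuiwang Ji.
Equivariance via minimal frame averaging for more symmetries and efficiency.
In \emph{ICML}, 2024. arXiv:2406.07598.

\bibitem[Ma and Ying(2022)]{maying}
Chao Ma and Lexing Ying.
Why self-attention is natural for sequence-to-sequence problems? A perspective from symmetries.
arXiv preprint, October 2022.

\bibitem[Puny et~al.(2022)]{puny}
Omri Puny, Matan Atzmon, Heli Ben-Hamu, Ishan Misra, Aditya Grover, Edward J. Smith, and Yaron Lipman.
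Frame averaging for invariant and equivariant network design.
In \emph{ICLR}, 2022. arXiv:2110.03336.

\bibitem[Singh(2026)]{singh}
Devender Singh.
The loss does not see the basis, but Adam does.
arXiv:2608.05136, 2026.

\bibitem[Truesdell and Noll(1965)]{truesdell}
Clifford Truesdell and Walter Noll.
\emph{The Non-Linear Field Theories of Mechanics}.
Handbuch der Physik III/3. Springer, 1965.

\bibitem[Vaswani et~al.(2017)]{vaswani}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[Villar et~al.(2021)]{villar}
Soledad Villar, David W. Hogg, Kate Storey-Fisher, Weichi Yao, and Ben Blum-Smith.
Scalars are universal: Equivariant machine learning, structured like classical physics.
In \emph{NeurIPS}, 2021. arXiv:2106.06610.

\bibitem[Weyl(1946)]{weyl}
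Hermann Weyl.
\emph{The Classical Groups: Their Invariants and Representations}.
Princeton University Press, 1946.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
Take $G$, $B$ and $Q_\pm$ as in the proof of Proposition~\ref{prop:simple}. By \eqref{eqn:coords} and the orthogonal invariance of the norm,
\begin{equation*}
\|f(X)-Q_\pm f(B^TG)\|=\|Q_\pm^Tf(X)-f(Q_\pm^TX)\|\leq\varepsilon.
\end{equation*}
Both matrices $Q_\pm f(B^TG)$ therefore lie within distance $\varepsilon$ of $f(X)$. So does their average, which is $XBf(B^TG)=Xg(G)$.
\end{proof}

\end{document}
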